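# If at First You Don't Succeed: The Limits of Action Updates and the Power of Repeating Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics ATL-D and ATEL-D describe what agents can achieve once actions are granted or revoked. We ask how the required update can be found, and first prove two limits. With at least two actions and the objective reading of ability, satisfiability for ATEL-D is undecidable. Already for a reachability goal in ATL-D, no fixed sequence of updates succeeds in every model where some sequence does.

Our main theorem determines what is gained by repeating a fixed sequence until the model stops changing. Fix finite sets of agents, actions and propositions, and add two auxiliary agents with no influence on transitions, one fully informed and one ignorant. A bisimulation-invariant query on finite models is computable by repeatedly updating the informed agent's actions if and only if it is computable in space linear in the number of states. No order on states is assumed, and information may be imperfect. The construction also gives, for every ATL-D goal, one rule that achieves it whenever any sequence of updates can. With two more auxiliary agents, the same holds for ATEL-D goals and sequences with a bounded number of update items.

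## 1 Introduction

An agent that adapts to its surroundings has to work out which abilities to acquire and which to give up. Its designer usually does not know those surroundings in advance. Consider a continuation of the care scenario of Galimullin, Grosinger and Mittelmann (2026):

> The maker of Bob's robots now ships them to thousands of homes. Each home has its own layout, so the robots must be permitted different actions in each. The maker wants to write one policy for granting and revoking actions. It should get the medicine delivered in every home where some choice of permissions would.

Galimullin, Grosinger and Mittelmann extend Alternating-time Temporal Logic (Alur, Henzinger and Kupferman 2002) with operators that grant and revoke actions. Their logics, ATL-D and the epistemic ATEL-D, can verify a *given* update in a *given* model. They leave satisfiability and axiomatisation open, and their longer-term aim is agents that decide for themselves which actions to learn and unlearn.

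The maker's problem is called *global synthesis*: find one update that achieves a goal in all models where it is achievable. Action models and arrow update models admit global synthesis for modal goals (Hales 2013; van Ditmarsch et al. 2020). We study it for strategic and temporal goals.

**Contribution.** Section 2 concerns the logics as they stand. Satisfiability for ATL-D is in EXPTIME. For ATEL-D, with at least two actions and the objective reading of ability, it is undecidable, so there is no recursive axiomatisation. Global synthesis fails even in ATL-D.

Section 3 keeps the operators and allows a fixed sequence of them, called a *rule*, to be repeated. We assume finitely many propositions and two auxiliary agents. The main result, Theorem 4, identifies a syntactic class of rules that computes exactly the bisimulation-invariant linear-space queries. The difficulty is that a rule has constantly many bits per state, cannot name a state, and cannot store an order on states. We show that it can still select a single bisimulation class from any definable region. This yields global synthesis by rules for all ATL-D goals.

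Section 4 uses the epistemic side effects of updates. The knowledge of two further agents, which can only grow, can store an ordered partition of the model. This reduces the overhead of our simulation to a polynomial. It also gives global synthesis for ATEL-D goals against sequences with a bounded number of items. Section 5 discusses related work and open cases.

## 2 Dynamic Actions without Repetition

### 2.1 Syntax and Semantics

We recall the definitions of Galimullin, Grosinger and Mittelmann (2026). Fix finite non-empty sets $Ag$ of agents and $Act$ of actions, and a set $AP$ of propositions. Let $J=Act^{Ag}$ be the set of joint actions.

**Definition 1 (Models).** An *iCGS* is a tuple $G=(V,\ell,d,o,(\sim_a)_{a\in Ag})$, where:

- $V$ is a finite non-empty set of states, labelled by $\ell:V\to2^{AP}$;
- $d(a,v)\subseteq Act$ is the non-empty set of actions available to $a$ at $v$;
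- $o:V\times J\to V$ gives the outcome of every joint action, available or not;
- $\sim_a$ is an equivalence relation, and $d(a,\cdot)$ is constant on its classes.

It is a *CGS* if every $\sim_a$ is the identity. We write $o_m(v)$ for $o(v,m)$.

**Definition 2 (ATEL-D).** Formulas are built from atoms $p$ and $has(a,\alpha)$ by Boolean connectives and
$$K_a\varphi,\quad \langle\!\langle A\rangle\!\rangle\mathbf X\varphi,\quad \langle\!\langle A\rangle\!\rangle\varphi\,\mathbf U\,\varphi,\quad \langle\!\langle A\rangle\!\rangle\varphi\,\mathbf R\,\varphi,\quad [\pi]^+\varphi,\quad [\pi]^-\varphi .$$
Here $\pi$ is a list of *items* $\chi:\alpha\to A,B$, with a formula $\chi$ as *precondition* and $A,B\subseteq Ag$. We omit $B$ when it is empty. ATL-D is the fragment without $K_a$ and $B$, interpreted on CGSs.

The atom $has(a,\alpha)$ holds at $v$ if $\alpha\in d(a,v)$, and $K_a$ quantifies over the $\sim_a$-class.

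An update first evaluates all its preconditions. For each item, $[\pi]^+$ grants $\alpha$ to the agents in $A$ wherever $\chi$ holds. The update $[\pi]^-$ revokes actions in the same way, except that an agent who would lose all her actions at a state keeps them all. In both cases, the agents in $A\cup B$ learn whether $\chi$: their relations are restricted to pairs that agree on $\chi$.

A strategy for $a$ chooses an available action at each state and is constant on $\sim_a$-classes. There are two standard readings of $\langle\!\langle A\rangle\!\rangle\psi$ (Bulling and Jamroga 2014). On the *objective* reading, some strategy profile of $A$ makes all paths from the current state satisfy $\psi$. On the *subjective* reading, the profile must also work from every state that a member of $A$ cannot distinguish from the current one. The formal clauses of Galimullin, Grosinger and Mittelmann give the objective reading, while their running example uses the subjective one. All our results except Theorem 2 hold for both.

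We use the CTL abbreviations $\mathbf{AG}$, $\mathbf{AF}$, $\mathbf{AX}$, $\mathbf{EX}$ and $\mathbf E(\cdot\,\mathbf U\,\cdot)$, defined from $\langle\!\langle\emptyset\rangle\!\rangle$. The set of states satisfying $\varphi$ is $[\![\varphi]\!]$. For a sequence $\sigma$ of updates, $G^\sigma$ is the updated model and $\sigma\varphi$ is the prefixed formula. We say that $\sigma$ *achieves* $\varphi$ in $G$ if $\varphi$ holds at all states of $G^\sigma$. A goal for initial states only can be written $init\to\varphi$.

### 2.2 Satisfiability

Under perfect information, the automata method for ATL (van Drimmelen 2003) carries over.

**Proposition 1.** *For fixed $Ag$ and $Act$, satisfiability for ATL-D is in EXPTIME.*

*Proof.* Unravel a CGS into the complete $J$-branching tree labelled by $\ell$ and $d$. Given $\varphi$, we build an alternating automaton on such trees. For each occurrence of a subformula $\psi$, evaluated after the updates $\sigma$, it has the states $\sigma\psi$ and $\sigma\,has(a,\alpha)$ for all $a,\alpha$, together with their negations. There are linearly many states.

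Transitions follow the semantics. The state $\sigma[\pi]^\pm has(a,\alpha)$ is a Boolean combination of the states $\sigma\,has(a,\cdot)$ and $\sigma\chi$ for the preconditions $\chi$ of $\pi$. Strategic operators use their fixpoint unfolding. Its one-step part is a Boolean combination of states $\sigma\,has(\cdot,\cdot)$ at the node and obligations at its children. The only cycles are loops at $\mathbf U$- and $\mathbf R$-states, and the accepting ones are those for $\mathbf R$ and negated $\mathbf U$.

The automaton accepts the unravelling of $(G,v)$ iff $G,v\models\varphi$. Emptiness of alternating parity tree automata with stationary moves is decidable in exponential time (Vardi 1998). A non-empty language contains a regular tree (Rabin 1972), which is the unravelling of a finite CGS. ∎

Under imperfect information the answer changes.

**Theorem 2.** *Suppose $|Act|\ge2$ and ability is read objectively. Then satisfiability for ATEL-D is undecidable, and its validities are not recursively enumerable. With one agent and two actions, this holds even for formulas without updates and $has$.*

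The proof is in the Technical Appendix. It represents a counter by the set of observation classes along a stretch of a path. An agent who has walked past one state of a class cannot leave the path at a later state of that class. Her inability to leave therefore expresses an inclusion between two such sets.

### 2.3 Global Synthesis

**Theorem 3.** *Let $Ag=\{a\}$ and $Act=\{\alpha,\beta\}$. No sequence of ATL-D updates achieves $\mathbf{AF}p$ in every CGS in which some sequence achieves it.*

*Proof.* Let $L_n$ have states $0,\dots,n$, with $p$ true only at $0$ and both actions available everywhere. Label the undirected edge $\{i,i+1\}$ by $\alpha$ for even $i$ and by $\beta$ for odd $i$. An action follows the incident edge with its label, and stays put if there is none. State $i\ge1$ is defined by $\mathbf{EX}^ip\wedge\neg\mathbf{EX}^{i-1}p$. So one update can revoke, at each $i\ge1$, the action that does not lead to $i-1$. This achieves $\mathbf{AF}p$.

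Let $M_r=\{r,\dots,n-r\}$. We claim that for each $\sigma\psi$ there is $r\ge1$ such that, in every $L_n$, the formula $\sigma\psi$ is constant on $M_r$. We use induction on its length, moving leading updates of $\psi$ into $\sigma$.

Propositions and Boolean connectives are immediate. Each precondition of $\sigma$, prefixed by the updates before it, is shorter than $\sigma\psi$. So availability after $\sigma$ is constant on some $M_r$, which settles $has$. For a strategic operator, enlarge $r$ so that its arguments are also constant on $M_r$. An $\mathbf X$-formula is then constant on $M_{r+1}$. With one perfectly informed agent, duality leaves only $\mathbf E(\psi_1\mathbf U\psi_2)$ and $\mathbf E(\psi_1\mathbf R\psi_2)$.

- If one action is available on $M_r$, the only path from a state of $M_{r+1}$ stays in $M_r$. Both formulas are constant on $M_{r+1}$.
- If both are available, a path from $M_{r+1}$ can stay in $M_r$ forever, so the release formula has the value of $\psi_2$. The until formula is decided at once unless $\psi_1\wedge\neg\psi_2$ holds on $M_r$. In that case it is constant because $M_r$ is strongly connected.

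This proves the claim. Hence, after any fixed $\sigma$, some action is available throughout some $M_r$. For large $n$, repeating that action from a state of $M_{r+1}$ avoids $p$ forever. ∎

## 3 Repeated Action Updates

From now on $AP$ is finite.

### 3.1 Syntax and Semantics

**Definition 3 (Supervised model).** The model $G^+$ extends an iCGS $G$ with two agents. The *administrator* $s$ has the identity relation, and the *outsider* $e$ has the universal relation. We add an action $idle$ and finitely many actions called *flags*. Initially $s$ and $e$ have only $idle$. Transitions ignore the choices of $s$ and $e$. For the original agents, the new actions are unavailable copies of a fixed old action.

We abbreviate $has(s,f)$ by $f$. A flag thus stores a set of states, and $K_e\neg f$ says that this set is empty. Formulas of the original language have the same truth values in $G$ and $G^+$.

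**Definition 4 (Rules).** A *rule* $\rho$ is a finite sequence of ATEL-D updates over the extended signature. Its *run* on $G$ is $G_0=G^+$, $G_{t+1}=G_t^\rho$. The run *converges* if $G_{t+1}=G_t$ for some $t$, and $G_t$ is then its *limit*. The rule *achieves* $\varphi$ if $\varphi$ holds at all states of the limit.

A rule is *silent* if each item it executes has $A\cup B\subseteq\{s\}$. Its preconditions may still contain arbitrary updates. It is *plain* if its only strategic operator is $\langle\!\langle s\rangle\!\rangle\mathbf X$.

A silent rule changes neither the actions nor the knowledge of the original agents, but it can inspect all transitions. For $m\in J$, let $N_mf$ be the following formula. With precondition $\top$, grant each original agent $a$ the action $m_a$, revoke her other actions, and then assert $\langle\!\langle s\rangle\!\rangle\mathbf Xf$. These updates leave $f$ unchanged, so $[\![N_mf]\!]=o_m^{-1}([\![f]\!])$.

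**Example 1 (Corridors).** Think of $L_n$ as a corridor with Bob at one end. Consider the rule
$$[\neg f\wedge N_\alpha f:\beta\to\{a\},\ \ \neg f\wedge\neg N_\alpha f\wedge N_\beta f:\alpha\to\{a\}]^-\ \ [p\vee N_\alpha f\vee N_\beta f:f\to\{s\}]^+ .$$
The flag spreads from Bob by one state per round. Each further state it reaches loses the action that does not lead towards him. So this one rule achieves $\mathbf{AF}p$ in every $L_n$.

### 3.2 Expressivity

A *bisimulation* between iCGSs is a relation $Z$ such that $uZv$ implies:

- $u$ and $v$ agree on $\ell$ and $d$;
- $o_m(u)\,Z\,o_m(v)$ for every $m\in J$;
- each $u'\sim_au$ is related to some $v'\sim_av$, and conversely.

It is *total* if every state of either model is related to some state of the other. Let $\approx$ be the largest bisimulation from $G$ to itself. A set is *closed* if it is a union of $\approx$-classes.

**Definition 5 (Queries).** A *query* $Q$ assigns a set $Q(G)\subseteq V$ to each iCGS $G$.

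- It is *invariant* if states related by a total bisimulation agree on it.
- A rule *computes* $Q$ if it converges on every $G$, with a designated flag holding $Q(G)$ in the limit.
- It is *in linear space* if a deterministic Turing machine computes it with $O(|V|)$ work cells. The read-only input numbers the states arbitrarily, and lists bit tables for $\ell,d$ and bit matrices for each $o_m$ and $\sim_a$.

**Theorem 4.** *For a query $Q$ on iCGSs over fixed finite $Ag$, $Act$ and $AP$, the following are equivalent.*

1. *$Q$ is computed by a plain silent rule.*
2. *$Q$ is invariant and computed by a silent rule.*
3. *$Q$ is invariant and in linear space.*

We first introduce a convenient way to program rules. We then solve the selection problem, and finally prove the theorem.

**Set machines.** A *set machine* is a deterministic program with finite control and finitely many registers. Each register holds a subset of $V$ and is initially empty. A step does one of the following:

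- assign $[\![\theta]\!]$ to a register, for a fixed formula $\theta$ that may use registers as atoms;
- branch on whether a register is empty;
- execute a fixed update that changes no action of $s$ and does not inform $e$, with Boolean combinations of registers as preconditions.

The machine is *basic* if it executes no updates and its assignments use only atoms, Boolean operations, preimages $o_m^{-1}(Y)$, and saturations $[Y]_a=[\![\neg K_a\neg Y]\!]$. These operations preserve closed sets.

**Lemma 5.** *Every set machine that always halts is simulated by a convergent rule, with one round per step. For a basic machine, the rule is plain and silent.*

*Proof.* Use a flag for each register and for each non-initial control state. A control flag holds everywhere or nowhere, and the initial control state is represented by the absence of all control flags. Since $K_e$ expresses emptiness, the next value of each flag $f$ is defined by a fixed formula $\theta_f$. Give each $f$ a spare flag $f'$ and take
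$$[\theta_f:f'\to\{s\}]^+\ \ [\top:f\to\{s\}]^-\ \ [f':f\to\{s\}]^+\ \ [\top:f'\to\{s\}]^- ,$$
where each update has one item for every $f$. The revocations succeed because $s$ keeps $idle$. So these four updates perform all assignments $f:=\theta_f$ simultaneously.

Put the machine's own updates before these four, conjoining their preconditions with the formula for the relevant control state. In other control states these preconditions are false everywhere, and the updates have no effect.

Once the machine halts, a round changes nothing. No earlier round leaves the model unchanged, since the machine would then loop forever. ∎

**Selecting a class.** The next lemma is the core of the proof.

**Lemma 6.** *There is a basic set machine that, in any iCGS, takes a non-empty closed set $Y$ and returns a single $\approx$-class $\mathrm{Pick}(Y)\subseteq Y$.*

*Proof.* Let $W$ be the disjoint union of $V$ and the sets $V/{\sim_a}$ for $a\in Ag$. Its elements are *nodes*, and the *sort* of a node is either "state" or "$a$-node". Let $g_a$ send a state to the $a$-node containing it. Let $F$ consist of the functions $o_m$ and $g_a$.

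We store a set of $a$-nodes as its union, so a subset of $W$ takes $1+|Ag|$ registers. A basic machine can compute preimages under all $h\in F$, and images under each $g_a$.

A *stack* $\mathcal S$ is a sequence of pairwise disjoint non-empty subsets of $W$, called *frames*, each of a single sort. Algorithm 1 takes a stack $\mathcal S\cdot S$ with top frame $S$. It returns either *ok* or a non-empty proper subset of $S$. The instruction "try $Y$" returns $S\cap Y$ at once if that set is neither empty nor $S$, and otherwise does nothing.

```
Algorithm 1: Split(𝒮, S)
 1  U ← S ∪ ⋃𝒮
 2  case S is a set of states
 3     try ⟦χ⟧ for each atom χ of the original language
 4     for h ∈ F
 5        try h⁻¹(S′) for each frame S′ of 𝒮·S
 6        if S ∩ h⁻¹(U) = ∅
 7           T ← all nodes outside U of the sort that h maps to
 8           while Split(𝒮·S, T) returns a set Y
 9              try h⁻¹(Y)
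10              if S ⊆ h⁻¹(Y) then T ← Y else T ← T \ Y
11  case S is a set of a-nodes
12     try g_a(S′) for each frame S′ of 𝒮 consisting of states
13     R ← g_a⁻¹(S) \ U
14     while R ≠ ∅
15        T ← R; try g_a(T)
16        while Split(𝒮·S, T) returns a set Y
17           T ← Y; try g_a(T)
18        R ← R \ T
19  return ok
```

The "try" instructions maintain two invariants:
$$h(S)\subseteq T\ \text{ at each call in line 8},\qquad g_a(T)=S\ \text{ at each call in line 16}.\tag{$*$}$$
In both cases $T$ is non-empty and disjoint from $U$. So the recursion depth is at most $|W|$. Each while loop shrinks $T$ or $R$, and hence the algorithm terminates.

*Correctness.* View $W$ as a labelled graph. A state $v$ is coloured by its atoms and has an $h$-edge to $h(v)$ for each $h\in F$. An $a$-node is coloured $a$ and has an edge to each of its members.

Obtain $W_{\mathcal S}$ by deleting the outgoing edges of all nodes in frames of $\mathcal S$, and recolouring each frame with one fresh colour. Let $\approx_{\mathcal S}$ be ordinary bisimilarity in $W_{\mathcal S}$. For the empty stack, it coincides with $\approx$ on states.

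We claim that if Split$(\mathcal S,S)$ returns *ok*, then $S$ lies within one $\approx_{\mathcal S}$-class. We use induction on the recursion. Write $\equiv$ for $\approx_{\mathcal S\cdot S}$. Call a set *settled* if it is a frame of $\mathcal S\cdot S$, or a set $T$ for which a direct recursive call returned *ok*. Each settled set lies within one $\equiv$-class, by definition or by induction.

- Suppose $S$ consists of states. They agree on atoms by line 3. For each $h$, lines 5–10 put $h(S)$ inside one settled set.
- Suppose $S$ consists of $a$-nodes. By lines 12–18, their members are covered by settled sets, each of which meets all nodes of $S$ or none.

In either case, any two nodes of $S$ have the same colour in $W_{\mathcal S}$, and their edges match up to $\equiv$. Every other $\equiv$-related pair lies outside $S$, where colours and outgoing edges are the same in $W_{\mathcal S}$ and $W_{\mathcal S\cdot S}$. So $\equiv$ is a bisimulation on $W_{\mathcal S}$. It relates all nodes of $S$, which proves the claim.

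To compute $\mathrm{Pick}(Y)$, replace $Y$ by Split$(\emptyset,Y)$ until the answer is *ok*. The final set is non-empty and lies within one class. It is closed because it was obtained by basic operations. Hence it is that class.

*Implementation.* It remains to keep an unbounded stack $S_0,\dots,S_t$ in finitely many registers. There are finitely many call sites $\lambda$: line 8 for each $h\in F$, and line 16 for each agent. We store the top frame, and for each $\lambda$ the sets
$$Out_\lambda=\bigcup\{S_i: S_i\text{ is suspended at }\lambda\},\qquad In_\lambda=\bigcup\{S_{i+1}: S_i\text{ is suspended at }\lambda\}.$$
Frames are disjoint, so pushes and pops update these sets by union and difference.

Given a frame $S'$, find the $\lambda$ with $S'\subseteq In_\lambda$. There is none if $S'=S_0$, and exactly one otherwise. By $(*)$, we can then recover the preceding frame.

- If $\lambda$ is line 16 for agent $a$, the preceding frame is $g_a(S')$.
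- If $\lambda$ is line 8 for $h$, it is $Out_\lambda\cap h^{-1}(S')$. Indeed, $h$ maps every other frame in $Out_\lambda$ into a frame disjoint from $S'$.

So the machine can pop the stack. It can also walk down the stack for lines 5 and 12, and to recompute $U$.

When a call returns, the caller's variable $T$ is the frame just popped. The only other set that must survive a call is $R$. For a frame $S_i$ of $a$-nodes, $R$ is a subset of $g_a^{-1}(S_i)$, and these preimages are disjoint for distinct frames of $a$-nodes. So one register per agent holds the union of the suspended sets $R$, and each is recovered by intersecting with $g_a^{-1}(S_i)$. ∎

*Proof of Theorem 4.* **(1 ⇒ 2).** A total bisimulation $Z$ between two iCGSs is also a bisimulation between their supervised models. By induction on plain formulas, $Z$ preserves their truth and remains a bisimulation after updates that use them as preconditions.

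For the update step, related states gain or lose the same actions. Also, if $u'\sim_au$ is matched by $v'\sim_av$, then $u,u'$ agree on a precondition exactly when $v,v'$ do. The operator $\langle\!\langle s\rangle\!\rangle\mathbf X$ just quantifies over available transitions. So related states carry the same flags in every round, and therefore in the limit.

**(2 ⇒ 3).** A fixed ATEL-D formula can be evaluated with $O(|V|)$ bits. The recursion on the formula has constant depth. An updated model is described by an availability table and boundedly many sets by which the relations have been refined. For a strategic operator, enumerate the tables of $O(|V|)$ bits and keep those that are strategy profiles. For each, compute the states from which it succeeds by the usual fixpoint iteration on a set, and check the required start states.

A silent rule changes only $d(s,\cdot)$, which takes $O(|V|)$ bits. So we can simulate its rounds until this table stops changing.

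**(3 ⇒ 1).** Enumerate the $\approx$-classes as $C_1,\dots,C_n$ by
$$P_0=\emptyset,\qquad C_{i+1}=\mathrm{Pick}(V\setminus P_i),\qquad P_{i+1}=P_i\cup C_{i+1}.$$
A register holding $P_i$ is a *pointer* with value $i$. The machine increments it with Pick and compares pointers as sets. It finds $P_{i-1}$, and hence $C_i$, by counting up from $P_0$. A register holding a closed set is then an array of $n$ bits that can be read and written through pointers.

The classes form an iCGS $G/{\approx}$, in which $C_i\sim_aC_j$ iff $C_i\cap[C_j]_a\neq\emptyset$, and $o_m(C_i)=C_j$ iff $C_i\cap o_m^{-1}(C_j)\ne\emptyset$. Atoms are inherited. Each bit of its encoding is thus given by an emptiness test and at most two pointers.

A basic machine can therefore run the linear-space algorithm for $Q$ on $G/{\approx}$. The $O(n)$ work cells fit into finitely many arrays, and head positions are kept in pointers and the finite control. The quotient map is a total bisimulation, so $Q(G)$ is the union of the classes that the algorithm outputs. Lemma 5 turns the machine into a plain silent rule. ∎

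### 3.3 Global Synthesis

Rules overcome Theorem 3 for all ATL-D goals.

**Theorem 7.** *Fix finite $Ag$, $Act$ and $AP$. For every ATL-D formula $\varphi$ there is a rule that converges on every CGS and achieves $\varphi$ whenever some sequence of ATL-D updates does. Its size is $O(|\varphi|)$, and its number of flags does not depend on $\varphi$.*

*Proof.* In a CGS, $\approx$ remains a bisimulation after any update with closed preconditions. As long as it is a bisimulation, the strategic operators preserve closed sets, by their fixpoint characterisations. By induction, every formula $\sigma\psi$ of ATL-D defines a closed set. In particular, for any sequence $\sigma$, the sets $Y_{a,\alpha}=[\![\sigma\,has(a,\alpha)]\!]$ are closed.

With these sets in registers, the effect of $\sigma$ is reproduced by
$$\tau=[Y_{a,\alpha}:\alpha\to\{a\}]^+\ \ [\neg Y_{a,\alpha}:\alpha\to\{a\}]^- ,$$
where each update has one item for every original $a$ and $\alpha$.

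The machine treats the registers $Y_{a,\alpha}$ as one binary counter, using the arrays from the previous proof. It thereby runs through all tuples of closed sets. At the first tuple for which $\tau\varphi$ holds everywhere, it executes $\tau$ and halts. If there is none, it halts without an update.

Now apply Lemma 5. The resulting rule is a fixed template with one occurrence of $\varphi$. ∎

This rule may take exponentially many rounds. The original agents are unaffected until it has found a successful update.

## 4 Repeated Epistemic Updates

We now add two *onlookers* $e_1,e_2$. Like the outsider, they start with the universal relation and have no influence on transitions. Unlike her, they may be informed: the update $[Y:idle\to\emptyset,\{e_i\}]^+$ tells $e_i$ whether $Y$ holds. Their relations can only be refined, but this suffices to maintain a linked list.

### 4.1 Knowledge as Memory

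**Lemma 8.** *By informing only the onlookers, a set machine can maintain an ordered partition of $V$ into cells, starting from $\{V\}$. It can list the cells with $O(1)$ steps per cell. When there are $n$ cells, it can cut a given cell into two given non-empty parts in $O(n)$ steps.*

*Proof.* Group the cells into *blocks* $B_1,\dots,B_l$, with $l$ odd and one or two cells per block. Put $B_0=B_{l+1}=\emptyset$. The invariant is that the onlookers have these classes:
$$e_1:\ \ B_0\cup B_1,\ B_2\cup B_3,\ \dots,\ B_{l-1}\cup B_l;\qquad e_2:\ \ B_1\cup B_2,\ B_3\cup B_4,\ \dots,\ B_l\cup B_{l+1}.$$
It holds initially, with $l=1$. One register holds $B_1$, and another holds the union of the second cells of all two-cell blocks.

If $P=B_1\cup\dots\cup B_i$, then $B_{i+1}=([P]_{e_1}\cup[P]_{e_2})\setminus P$. This lists the blocks, and the second register separates the cells within each.

To cut a cell, find its block $B_i$ by listing, keeping track of the parity of $i$. If the block has one cell, record one of the two parts as its second cell.

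Otherwise the cut leaves three cells $C,C',C''$ in $B_i$. One onlooker has the class $B_{i-1}\cup B_i$, and we tell her whether $C'\cup C''$ holds. The other has the class $B_i\cup B_{i+1}$, and we tell her whether $C\cup C'$ holds. These two classes become, respectively,
$$B_{i-1}\cup C,\ \ C'\cup C''\qquad\text{and}\qquad C\cup C',\ \ C''\cup B_{i+1}.$$
No other class changes. This is the invariant for the list in which $B_i$ is replaced by the three blocks $C,C',C''$. Finally, remove $B_i$ from the second register, and set the first register to $C$ if $i=1$. ∎

### 4.2 Computational Problems

We proved no polynomial bound for Algorithm 1. With onlookers we can bypass it.

**Theorem 9.** *Let $Q$ be an invariant query computed by a Turing machine in linear space and time $t(|V|)$. Then a rule with two onlookers computes $Q$ in $O(n^3+n^2t(n))$ rounds, where $n$ is the number of $\approx$-classes. It changes neither the actions nor the knowledge of the original agents.*

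*Proof.* Run partition refinement using Lemma 8. While some cell is properly split by an atom, or by a set $o_m^{-1}(C)$ or $[C]_a$ for a cell $C$ and an original agent $a$, cut it.

All cells are closed, so there are fewer than $n$ cuts, and each is found in $O(n^2)$ steps. The final partition is a bisimulation, so its cells are the $\approx$-classes.

Now let $\mathrm{Pick}(Y)$ be the first cell contained in $Y$, which takes $O(n)$ steps to find. In the simulation from Theorem 4, each pointer operation costs $O(n^2)$ steps, and hence so does each step of the Turing machine. ∎

Synthesis under imperfect information needs a further argument. Uniform strategies are sensitive to whether two states share an observation class, so ATEL-D preconditions need not define closed sets. Lemma 8 helps because it supports arbitrary cuts.

The *weight* of a formula or sequence is the number of items in it, including those nested in preconditions. Bounding the weight does not bound the size of the preconditions.

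**Theorem 10.** *Fix finite $Ag$, $Act$ and $AP$. For every ATEL-D formula $\varphi$ and every $k$, there is a rule with two onlookers that converges on every iCGS and achieves $\varphi$ whenever some sequence of weight at most $k$ does. It affects the original agents only through one final sequence with at most $k$ items.*

*Proof.* A *pattern* is a possibly empty sequence of updates on the original agents and actions, with at most $k$ items, whose $i$-th precondition is the register $Y_i$. A *test* is a formula $\tau\chi$, where $\tau$ is a pattern and $\chi$ is an original atom or one of
$$K_aZ,\qquad\langle\!\langle A\rangle\!\rangle\mathbf XZ,\qquad\langle\!\langle A\rangle\!\rangle Z\,\mathbf U\,Z',\qquad\langle\!\langle A\rangle\!\rangle Z\,\mathbf R\,Z'.$$
Here $Z,Z'$ are two further registers, and $a,A$ range over original agents and coalitions. There are finitely many tests.

The machine runs through all tests and, by binary counting, all assignments of unions of cells to $Y_1,\dots,Y_k,Z,Z'$. Whenever the value of a test properly splits a cell, it cuts that cell and starts again. After fewer than $|V|$ cuts, the family $\mathcal B$ of unions of cells is closed under all tests.

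We claim that $[\![\sigma\psi]\!]\in\mathcal B$ for every formula $\sigma\psi$ of the original language with weight at most $k$. We use induction on length, moving leading updates of $\psi$ into $\sigma$.

Each precondition of $\sigma$, prefixed by the updates before it, is shorter and has weight at most $k$. Its value is therefore in $\mathcal B$, so $\sigma$ has the same effect as a pattern with registers from $\mathcal B$. For each immediate subformula $\psi'$ of $\psi$, we also have $[\![\sigma\psi']\!]\in\mathcal B$. Hence $[\![\sigma\psi]\!]$ is a Boolean combination of members of $\mathcal B$, or the value of a test on such members. This proves the claim.

It follows that every sequence of weight at most $k$ acts as a pattern with registers from $\mathcal B$. The machine searches through these patterns $\tau$ and assignments. It executes the first for which $\tau\varphi$ holds everywhere, if there is one, and halts. Lemma 5 gives the rule. ∎

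## 5 Related Work and Discussion

**Synthesis of updates.** Galimullin, Grosinger and Mittelmann (2026) study the existence of a bounded update for a given model, as Galimullin and Kuijer (2024) do for social laws. Global synthesis is due to Hales (2013), and we take the term from van Ditmarsch et al. (2020). Their updates enlarge the state space, and their goals have bounded modal depth. Our rules keep the state space and handle temporal goals, at the price of repetition and auxiliary agents. Theorem 3 is an elementary relative of the undefinability of choice on trees (Gurevich and Shelah 1983).

**Capturing complexity classes.** Simulating machines on an ordered structure is classical (Vardi 1982). Otto (1999) captured bisimulation-invariant polynomial time by defining an order on the bisimulation quotient, and we follow this overall plan. Later work treats polynomial space (Lange and Lozes 2014) and exponential-space classes (Bruse, Kronenberger and Lange 2026). These logics use relations of arity at least two, in which an order can be stored. Theorem 4 uses only sets of states.

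Iteration over sets of states appears in the work of Dawar, Grädel and Kreutzer (2004), Kuusisto (2013), and Tu et al. (2025). The closest result to ours is that of Ahvonen, Jaakkola and Kuusisto (2025). They characterise deterministic linear space by modal substitution calculus over words, where the order is given. Rosenbluth and Grohe (2025) prove a completeness theorem for recurrent graph neural networks on unordered graphs, with memory per node that grows with the graph. Lemma 6 needs neither an order nor growing memory, and it allows unbounded in-degrees and observation classes.

**Techniques.** Treating pending equivalences as assumptions is familiar from on-the-fly bisimulation checking (Fernandez and Mounier 1991). Lemma 6 adds the use of disjoint sets as frames and the recovery of the stack from the model itself. The three-way split in Lemma 8 is the chromatic subdivision of an edge from distributed computing (Herlihy and Shavit 1999). Theorem 9 uses standard partition refinement (Kanellakis and Smolka 1990).

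Theorem 2 combines Mayr's (2003) budget argument for lossy counter machines with a representation of counters by data values, as in Demri and Lazić (2009). Laroussinie and Markey (2013) prove undecidability for memoryless strategies in ATL with strategy contexts. Our reduction uses no strategy contexts.

**Discussion.** We have shown that one fixed sequence of action updates, when repeated, can determine which actions a system needs. We have also identified exactly which invariant queries silent rules can compute. Several cases remain open.

First, the proof of Theorem 2 needs the objective reading. On the subjective reading, an inability may be caused by other start states, and we do not settle satisfiability there. Second, we do not know whether the bound $k$ in Theorem 10 can be removed. Third, Lemma 6 uses the fact that observation classes are disjoint, so it does not cover arbitrary belief relations. Finally, our rules rely on a fully informed administrator. It would be interesting to know how much of their power survives when each agent may change only her own actions, on conditions that she knows.

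## Technical Appendix

**Proof of Theorem 2.** First let $Ag=\{a\}$ and $Act=\{\alpha,\beta\}$. We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is undecidable (Minsky 1967). We may assume that the machine $M$ empties its counters $1,2$ before halting.

*Lossy runs.* Add a reserve counter $0$, and view $M$ as a graph whose edges are instructions. An increment of $c$ becomes $move(0,c)$, a decrement becomes $move(c,0)$, and a successful zero test becomes $zero(c)$. The effect $\Delta(x)$ of an edge $x=move(c,c')$ is $-1$ on $c$ and $+1$ on its *target* $c'$. Zero tests have no effect and no target. Connect the halting state to the initial state by two consecutive edges $zero(1)$ and $zero(2)$, and call the second *restart*.

A *lossy run* is an infinite path $x_0x_1\dots$ with vectors $n_i\in\mathbb N^3$ such that:

- $n_{i+1}\le n_i+\Delta(x_i)$;
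- $n_i(c)=0$ whenever $x_i=zero(c)$;
- restart occurs infinitely often.

In a lossy run, the sum of the counters never increases, so it is eventually constant. From then on all the inequalities are equalities, and between two sufficiently late restarts we find a halting computation of $M$. Conversely, if $M$ halts, a large enough reserve gives a periodic run with no losses.

*The formula.* We use the following propositions, called *labels*, where $x$ is an edge, $c$ a counter, and $j\in\mathbb Z_4$ a *phase*:
$$head(x,j),\ \ tok(c,j),\ \ new(c,j),\ \ probe(c,j),\ \ exit(j),\ \ void,\ \ yes,\ \ no.$$
The first three kinds are *spine labels*. Let $B_j$ be the disjunction of the spine labels of phase $j$, let $H_j=\bigvee_x head(x,j)$, and let $spine=\bigvee_jB_j$. The *appearances* are the formulas $H_j$ and, for each $c$, the formula $\bigvee_j(tok(c,j)\vee new(c,j)\vee probe(c,j))$.

Let
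$$\Phi_M=H_0\wedge\langle\!\langle a\rangle\!\rangle\mathbf G\,spine\wedge\mathbf{AG}\,\Theta,$$
where $\Theta$ is the conjunction of (S1)–(S4) and (T1)–(T4) below. Successors are required using $\mathbf{EX}$.

- **(S1)** Exactly one label holds, and $\chi\to K_a\chi$ holds for each appearance $\chi$.
- **(S2)** A head of phase $j$ has a successor labelled $probe(\cdot,j)$, and one labelled $new(\cdot,j)$, $tok(\cdot,j)$ or $head(\cdot,j+1)$. A probe has successors labelled $yes$ and $no$.
- **(S3)** A state labelled $tok(c,j)$ has a successor labelled $exit(j)$. A state labelled $new(c,j)$ has one labelled $void$. Each also has a successor labelled $tok(\cdot,j)$ or $head(\cdot,j+1)$.
- **(S4)** $spine\to\mathbf E\big(spine\ \mathbf U\bigvee_jhead(\mathrm{restart},j)\big)$.

The remaining conditions apply at states labelled $head(x,j)$.

- **(T1)** $\mathbf E\big(B_j\ \mathbf U\ (\bigvee_{x'}head(x',j+1)\wedge\bigwedge_c\mathbf{AX}\neg new(c,j+1))\big)$. Here $x'$ ranges over the edges that can follow $x$, and $c$ over the counters other than the target of $x$.
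- **(T2)** If $x=zero(c)$, then $\neg\mathbf E\big(B_j\,\mathbf U\,(tok(c,j)\vee new(c,j))\big)$.
- **(T3)** $\neg\langle\!\langle a\rangle\!\rangle(B_j\vee B_{j+1})\ \mathbf U\ exit(j+1)$.
- **(T4)** If $x=move(c,c')$, then $\neg Free\wedge\mathbf E\big(B_j\,\mathbf U\,(H_{j+1}\wedge Free)\big)$, where
$$Free=\bigwedge_{z\in\{yes,no\}}\langle\!\langle a\rangle\!\rangle\big(B_j\vee B_{j+1}\vee H_{j+2}\vee probe(c,j+2)\big)\ \mathbf U\ z .$$

*From a model to a lossy run.* Suppose $\Phi_M$ holds at a state $h_0$. There are only two actions. So each reachable spine state or probe has exactly the two successors required above, each reached by exactly one action.

At a spine state, call the action leading to the next spine state *passing*, and the other action *leaving*. Passing forever from $h_0$ gives an infinite path. By (T1), it consists of finite blocks, where block $i$ starts with a head $h_i$ labelled $head(x_i,i\bmod4)$. By (T1) and (S4), $x_0x_1\dots$ is a path of the machine with infinitely many restarts.

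The strategy witnessing $\langle\!\langle a\rangle\!\rangle\mathbf G\,spine$ passes at every state of this path. Hence equivalent states on it have the same passing action. By (S1), equivalent reachable states have the same appearance. We also use that a finite path can be followed by a strategy iff it uses the same action at equivalent states.

Let $D_i^c$ be the set of $\sim_a$-classes of the states in block $i$ labelled $tok(c,\cdot)$ or $new(c,\cdot)$. Put $n_i(c)=|D_i^c|$. Condition (T2) gives the zero tests. It remains to prove the inequalities. Fix $i$ and let $j=i\bmod 4$.

Block $i+1$ has at most one $new$ state, and by (T1) its counter is the target of $x_i$. Suppose a class in $D_{i+1}^c\setminus D_i^c$ does not contain this state. Its first occurrence from $h_i$ onwards is then a $tok$ state of block $i+1$. The agent can pass until that state and leave there, contradicting (T3). So $n_{i+1}(c)\le n_i(c)+1$ if $c$ is the target of $x_i$, and $D_{i+1}^c\subseteq D_i^c$ otherwise.

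Now let $x_i=move(c,c')$, and let $u$ be the probe attached to $h_{i+2}$. Any path witnessing a conjunct of $Free$ at $h_i$ or $h_{i+1}$ passes until $h_{i+2}$ and then leaves to $u$.

Since $Free$ holds at $h_{i+1}$, the probe $u$ has counter $c$. Moreover, two strategies agree throughout block $i+1$ but differ at $u$. So the class of $u$ is not in $D_{i+1}^c$.

Suppose it were not in $D_i^c$ either. Then $u$ would be equivalent to no state from $h_i$ to $h_{i+2}$. Also, $h_{i+2}$ differs in appearance from all earlier states of this stretch. So $Free$ would hold at $h_i$, contradicting (T4).

Thus $D_{i+1}^c\subsetneq D_i^c$, and we have a lossy run. Hence $M$ halts.

*From a halting computation to a model.* Take a periodic run without losses. Represent the counters by disjoint sets of numbered pebbles, and let each move transfer the least pebble of its source. The position in the period, the phase and the distribution of pebbles together are eventually periodic. We obtain a cycle of configurations whose length is a multiple of four, and we start it at phase $0$.

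Build a cyclic spine with one block per configuration. Block $i$ has a head for $x_i$, followed by one state per pebble, labelled with the counter holding it. If $x_{i-1}$ moved a pebble, that pebble comes first and is labelled $new$. The others are labelled $tok$.

Both actions are available everywhere. Action $\alpha$ passes, and $\beta$ leads to the side successor required by (S2) or (S3). At probes, $\alpha$ leads to $yes$ and $\beta$ to $no$. All other states off the spine are sinks.

Two spine states are equivalent if they represent the same pebble in the same counter. If $x_i$ moves pebble $q$ out of $c$, the probe attached to $h_{i+2}$ has counter $c$ and joins the class of $(q,c)$. The remaining probes have counter $0$. All other classes are singletons.

Always playing $\alpha$ witnesses $\langle\!\langle a\rangle\!\rangle\mathbf G\,spine$, and (S1)–(S4), (T1) and (T2) hold by construction. Each $tok$ state of block $i+1$ is equivalent to a state of block $i$, which gives (T3). For (T4), the class of $(q,c)$ occurs in block $i$ and not in block $i+1$. So the agent can play either action at the probe when starting from $h_{i+1}$, but only $\alpha$ when starting from $h_i$. Hence $\Phi_M$ has a finite model.

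*Larger signatures.* For arbitrary $Ag$ and $|Act|\ge2$, use updates $\sigma$ with precondition $\top$ to leave $a$ with exactly $\{\alpha,\beta\}$ and every other agent with exactly $\{\alpha\}$. A model of $\sigma\Phi_M$ yields a one-agent, two-action model of $\Phi_M$. Conversely, the model just built extends to a model of $\sigma\Phi_M$, by ignoring the other agents and treating further actions as $\alpha$.

So satisfiability is undecidable. It is recursively enumerable, because models are finite. Therefore validity is not recursively enumerable. ∎
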